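\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{hyp}{Hypothesis (H)}

\def\R{\mathbb R}\def\E{\mathbb E}\def\prob{\mathbb P}\def\normal{{\sf N}}
\def\eps{\varepsilon}\def\sT{{\sf T}}\def\<{\langle}\def\>{\rangle}
\def\op{{\rm op}}\def\tr{{\rm tr}}\def\avg{{\rm avg}}\def\Var{{\rm Var}}
\def\OPT{{\sf OPT}}\def\cC{\mathcal C}\def\cP{\mathcal P}\def\cF{\mathcal F}
\def\cK{\mathcal K}\def\cW{\mathcal W}\def\cZ{\mathcal Z}\def\cN{\mathcal N}
\def\Was{{\sf W}_2}\def\ind{\mathbf 1}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\def\bA{\bs A}\def\bD{\bs D}\def\bF{\bs F}\def\bH{\bs H}\def\bI{\bs I}\def\bL{\bs L}
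\def\bM{\bs M}\def\bN{\bs N}\def\bP{\bs P}\def\bQ{\bs Q}\def\bR{\bs R}\def\bS{\bs S}
\def\bW{\bs W}\def\bZ{\bs Z}\def\ba{\bs a}\def\bb{\bs b}\def\bg{\bs g}\def\bu{\bs u}
\def\bv{\bs v}\def\bw{\bs w}\def\bx{\bs x}\def\by{\bs y}\def\bz{\bs z}
\def\bSig{\bs\Sigma}\def\bGam{\bs\Gamma}\def\bXi{\bs\Xi}\def\bPi{\bs\Pi}
\def\bsig{\bs\sigma}\def\brho{\bs\rho}\def\bxi{\bs\xi}\def\bth{\bs\theta}
\def\vb{\bar{\bs v}}\def\ub{\bar{\bs u}}\def\sbar{\bar\sigma}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}

\title{Optimal Polynomial-Time Certificates\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate message passing (AMP) with a spectral initialization estimates the signal of a Gaussian generalized linear model from remarkably few samples. Convex relaxations offer something that AMP does not: a proof, valid for the data at hand, that no other vector fits better. We ask which proofs of this kind can be found in polynomial time, when the number of samples $n$ is proportional to the dimension $d$.

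We treat every output channel and every empirical risk built from separable pseudo-Lipschitz losses and penalties, convex or not. We give a scalar variational formula $\cC$, and a polynomial-time algorithm that certifies the lower bound $\cC-\eps$ on the minimum risk. Conversely, we show that an algorithm certifying $\cC+\eps$ would detect, from linearly many samples, the signal of a model that is invisible to linear and spectral estimators. That task is believed to require about $d^{3/2}$ samples. Under this one hardness hypothesis, $\cC$ is the exact limit of efficient certification. The reduction runs a two-phase artificial AMP backwards, building the design matrix from the iterates. In real noiseless phase retrieval, where AMP finds the signal from about $1.13\,d$ samples, the threshold for certifying that no orthogonal vector nearly fits the data is $\frac{\pi}{\pi-2}\,d\approx2.75\,d$.
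\end{abstract}

\section{Introduction}

A \emph{generalized linear model} (GLM) links an unknown signal $\bx\in\R^d$ to $n$ responses, the $i$-th of which is the output of a fixed channel with input $\<\ba_i,\bx\>$. Linear regression, binary classification and phase retrieval all have this form. We take Gaussian sensing vectors $\ba_i$ and let $n/d\to\delta$.

Much is known about efficient estimation in this regime. Approximate message passing (AMP) is described by a scalar recursion \cite{BM11,Ran11}, and it is optimal among first-order methods \cite{CMW20}. For even channels it needs an informative starting point, and Mondelli and Venkataramanan \cite{MV21} proved that a spectral estimator computed from the same data supplies one. In real noiseless phase retrieval, the recursion then reaches the signal once $\delta$ exceeds about $1.13$ \cite{BKM19}.

These are guarantees about a distribution. They give the user no way to verify, on the observed data, that the output nearly minimizes a given risk, or that no unrelated vector fits equally well. A convex relaxation such as PhaseLift \cite{CSV13} does give one, because its value bounds the true optimum on every input. In phase retrieval, however, the known relaxations need many more samples than AMP. Could a better relaxation close the gap, or is the gap the price of a proof? More generally, what is the best lower bound on a non-convex empirical risk that can be certified in polynomial time?

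This paper answers the question for Gaussian GLMs (Theorem \ref{thm:main}). The answer is a variational formula $\cC$ over scalar random variables. Each coordinate of a candidate solution is split into a mean and a fluctuation. The mean obeys the constraint that appears in Gordon's min-max theorem. The fluctuation obeys a second constraint of the same shape, which involves only its standard deviation. We prove that $\cC-\eps$ can be certified by solving a bounded number of semidefinite programs. We also prove that certifying $\cC+\eps$ is at least as hard as detecting a signal, from linearly many samples, in a GLM whose spectral threshold is infinite.

The algorithm and the reduction are unconditional. Optimality follows if the detection problem is hard. This is an extreme case of the belief, expressed in \cite{MV21}, that a GLM is computationally hard when spectral initialization fails. Thus one qualitative hypothesis determines the exact constant in a whole family of problems.

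Our main tool descends from the \emph{artificial AMP} of \cite{MV21}, a two-phase iteration that knows the signal and serves only in the proof. We use such an iteration to manufacture data. We draw its Gaussian fields first, and afterwards assemble a design matrix consistent with them. The first phase builds the mean of a low-risk vector. The second phase plants its fluctuation, by concealing an instance of the detection problem in the Gaussian fields. If that instance contains no signal, the manufactured data follow the GLM exactly.

\vspace{1em}
\noindent\textbf{Other related work.}
The closest result is that of Bandeira, Kunisky and Wein \cite{BKW20}. By a reduction from the spiked Wishart model, they showed that the top eigenvalue is conditionally the best certificate for constrained PCA problems such as the Sherrington--Kirkpatrick ground state. The idea of planting a solution quietly at the edge of a spectrum is theirs. See \cite{BBKMW21} for extensions, and \cite{GJJPR20} for sum-of-squares lower bounds. In those problems there is no signal, and the optimal certificate is an eigenvalue bound. Here the optimal certificate depends on the channel, the loss and the penalty. To our knowledge it had not been identified for general non-convex risks.

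Raghavendra \cite{Rag08} proved that one semidefinite program is optimal for all constraint satisfaction problems, assuming the Unique Games Conjecture. An average-case version was put forward as a hypothesis in \cite{BKS13}. Theorem \ref{thm:main} is a counterpart for Gaussian data. Our algorithm adapts the idea of driving down global correlation from \cite{BRS11,RT12}. The split into a mean and a diffuse fluctuation parallels the cavity ansatz of \cite{JMR16} for synchronization problems.

The complementary question of which risk values can be \emph{found} efficiently is studied in \cite{MZ26} by means of incremental AMP \cite{Mon19}, whose martingale structure our first phase shares. The Wasserstein form of Gordon's bound appears in \cite{MZ22}. Recent work on initializing AMP includes \cite{ZJVM26,CSX26}.

\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Notation and definitions.}
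For a vector $\bsig$, let $\avg(\bsig)$ be the mean of its entries and $\bD_\bsig$ the diagonal matrix that it defines. For a projector $\bP$, let $\bP^\perp=\bI-\bP$. We write $\Ln{V}=(\E V^2)^{1/2}$, and $\Was$ for the quadratic Wasserstein distance. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. A \emph{Gaussian design} is an $n\times d$ matrix with i.i.d.\ $\normal(0,1/d)$ entries. Its operator norm is w.h.p.\ at most $C_0=2+\sqrt\delta$. A function $f$ is \emph{pseudo-Lipschitz} if $\|f(a)-f(b)\|\le C(1+\|a\|+\|b\|)\|a-b\|$.

\vspace{1em}
\noindent\textbf{Generalized linear models.}
Let $\bA$ be a Gaussian design with rows $\ba_i$, let $n/d\to\delta\in(0,\infty)$, and put $\bg=\bA\bx$. Our standing assumptions are as follows.
\begin{enumerate}
\item[\textbf{(A1)}] The signal is deterministic, $\|\bx\|^2=d$, and the empirical distribution of its entries converges in $\Was$ to a law $P_X$.
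\item[\textbf{(A2)}] The responses are $y_i=q(g_i,\omega_i)$, where the $\omega_i$ are i.i.d.\ and independent of $\bA$. With $G\sim\normal(0,1)$ and $Y=q(G,\omega)$, we have $\E Y^2<\infty$.
\end{enumerate}

\noindent\textbf{Risks and certificates.}
Fix pseudo-Lipschitz functions $\ell,r:\R^2\to\R^k$, a Lipschitz function $\Phi:\R^k\to\R$, and $B>0$. Define
\begin{equation}\label{eq:opt}
\Psi(\bv,\bu)=\frac1n\sum_{i=1}^n\ell(u_i,y_i)+\frac1d\sum_{j=1}^d r(v_j,x_j),
\qquad
\OPT=\min_{\|\bv\|\le B\sqrt d}\Phi\big(\Psi(\bv,\bA\bv)\big).
\end{equation}
Regularized empirical risk minimization is the case $k=1$, $\Phi(t)=t$, with $r$ independent of $x_j$. The general form also lets us prescribe the norm of $\bv$ or its overlap with $\bx$. By Cauchy--Schwarz, $\Psi$ changes by $O(\eps)$ when $\bv$ and $\bu$ move by $\eps\sqrt d$, provided that all vectors involved have norm $O(\sqrt d)$. We use this fact, and its analogue in $L^2$, without further mention.

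A \emph{certificate} is an algorithm that maps $(\bA,\by,\bx)$ to a number in $[-\infty,\OPT]$, for \emph{every} input and every outcome of its random choices. Giving it $\bx$ only strengthens our hardness result, and our algorithm uses $\bx$ only to evaluate $r$.

\emph{Efficient} means randomized polynomial time. As is customary, we disregard numerical precision, and we assume that the fixed functions in the problem can be evaluated. We allow polynomial-size advice, possibly random, that depends only on the dimension. This lets a reduction know the deterministic vector $\bx$.

\vspace{1em}
\noindent\textbf{Blind channels.}
A channel $p(y\mid g)$ with a finite output alphabet is \emph{blind} if it is smooth in $g$, is bounded away from zero, and satisfies
\begin{equation}\label{eq:blind}
\E\{G\mid Y\}=0,\qquad \E\{G^2\mid Y\}=1 .
\end{equation}
The first condition makes linear estimators useless. The second says that the spectral threshold of \cite{MM19},
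\begin{equation}\label{eq:du}
\delta_{\rm u}=1\big/\E\big(\E\{G^2\mid Y\}-1\big)^2,
\end{equation}
is infinite. In the \emph{detection problem} at ratio $\delta_0$, we observe $\lceil\delta_0p\rceil$ pairs $(\bs\gamma_l,y_l)$, where the $\bs\gamma_l$ are i.i.d.\ $\normal(0,\bI_p)$. In the \emph{planted} case, $y_l\sim p(\cdot\mid\<\bs\gamma_l,\bth\>)$ for a uniformly random unit vector $\bth$. In the \emph{null} case, the labels have the same law but are independent of the vectors.

\begin{hyp}
For every blind channel and every constant $\delta_0$, no efficient test solves the detection problem with both error probabilities tending to zero as $p\to\infty$.
\end{hyp}

\begin{remark}[Evidence for the hypothesis]
Blind channels have generative exponent at least three. Statistical query and low-degree lower bounds indicate that they require $p^{3/2-o(1)}$ samples \cite{DPLB24}; see also \cite{DKS17}. Hypothesis (H) asserts only that $O(p)$ samples do not suffice. The channels are noisy, so the known lattice attacks on noiseless models do not apply.
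\end{remark}

\section{Optimal Certificates for Empirical Risks}\label{sec:main}

\begin{definition}\label{def:model}
A \emph{scalar model} consists of two families of square-integrable random variables, $(X,W,\bar V,\sigma,\xi)$ and $(G,Y,Z,\bar U,\rho,\xi')$, with the following properties.
\begin{itemize}
\item $X\sim P_X$, and $W\sim\normal(0,1)$ is independent of $X$.
\item $(G,Y)$ is as in \textbf{(A2)}, and $Z\sim\normal(0,1)$ is independent of $(G,Y)$.
\item $\sigma,\rho\ge0$. Each of $\xi,\xi'$ has conditional mean $0$ and conditional variance $1$, given the other members of its family.
\end{itemize}
The joint laws are otherwise arbitrary. We put
\[
V=\bar V+\sigma\xi,\quad U=\bar U+\rho\,\xi',\quad m=\E\{\bar VX\},\quad s=\Ln{\bar V-mX},\quad \sbar=\Ln\sigma .
\]
The \emph{value} of the model is $\Phi\big(\E\,\ell(U,Y)+\E\,r(V,X)\big)$. The model is \emph{admissible} if $\Ln V\le B$ and
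\begin{align}
\Ln{\bar U-mG-sZ}&\le|\E\{\bar VW\}|/\sqrt\delta,\label{eq:C1}\\
\Ln{\rho-\sbar}&\le\E\{\sigma\}/\sqrt\delta.\label{eq:C2}
\end{align}
We denote by $\cC$ the infimum of the values of admissible models.
\end{definition}

One should think of $V$ as a coordinate of $\bv$, and of $U$ as a coordinate of $\bA\bv$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}-\textbf{(A2)}, consider the problem \eqref{eq:opt}, and fix $\eps>0$.
\begin{enumerate}
\item[(a)] There is an efficient certificate whose output is w.h.p.\ at least $\cC-\eps$. It solves a number of polynomial-size semidefinite programs that is bounded independently of $d$.
\item[(b)] There are a blind channel and a constant $\delta_0$ with the following property. Any efficient certificate whose output is w.h.p.\ at least $\cC+\eps$ yields an efficient test for the detection problem, with both error probabilities tending to zero.
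\end{enumerate}
Hence, under Hypothesis (H), $\cC$ is the supremum of the bounds that can be certified efficiently with high probability.
\end{theorem}

Section \ref{sec:sketch} outlines the argument, and Appendix \ref{app:main} contains the full proof.

Some hardness assumption is needed for the last assertion. If ${\sf P}={\sf NP}$, one can approximate $\OPT$ itself, and Corollary \ref{cor:pr} shows that $\OPT$ can stay strictly above $\cC$. Note also that the theorem concerns the normalized risk up to a small additive error. It says nothing about proofs of exact infeasibility that tolerate no noise.

\vspace{1em}
\noindent\textbf{What can an efficient proof see?}
The variables $\xi$ and $\xi'$ do not appear in \eqref{eq:C1}-\eqref{eq:C2}. An efficient certificate can therefore constrain the mean and the variance of each coordinate. It cannot constrain the shape of the distribution around the mean.

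\vspace{1em}
\noindent\textbf{Comparison with Gordon's bound.}
Restricting to $\sigma=\rho=0$ gives the replica-symmetric lower bound $\mathcal G$ on $\OPT$ that comes from Gordon's theorem \cite{Gor88,TOH15}. Thus $\cC\le\mathcal G$. For a convex loss and a convex penalty, Jensen's inequality gives $\cC=\mathcal G$. Under (H), \emph{no efficient certificate improves on Gordon's bound}. In particular, whenever that bound is not tight, the minimum risk cannot be certified, even if a minimizer can be found.

\section{Examples}\label{sec:ex}

We evaluate the formula in three settings. The proofs are in Appendix \ref{app:cor}.

\vspace{1em}
\noindent\textbf{Phase retrieval.}
Let $y_i=|\<\ba_i,\bx\>|$ and $B=2$, and take the risk
\begin{equation}\label{eq:prrisk}
L(\bv)+\frac{|\<\bv,\bx\>|}{d},\qquad L(\bv)=\frac1n\sum_{i=1}^n\big(|\<\ba_i,\bv\>|-y_i\big)^2 .
\end{equation}
A positive lower bound says that every approximate solution is correlated with the signal.

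\begin{corollary}\label{cor:pr}
For the risk \eqref{eq:prrisk}, we have $\cC>0$ if and only if $\delta>\pi/(\pi-2)$. In contrast, $\OPT$ is w.h.p.\ bounded away from zero for every $\delta>1$.
\end{corollary}

So for $\delta$ between about $1.13$ and $2.75$, AMP finds the signal, but under (H) no efficient algorithm can rule out an orthogonal explanation of the data. This limits all convex relaxations at once. Suppose that a tractable convex set contains $\bv\bv^\sT$ whenever $\|\bv\|\le2\sqrt d$ and $L(\bv)\le\eps$. Suppose also that, w.h.p., all its points $\bS$ satisfy $\bx^\sT\bS\bx\ge\eps d^2$. Minimizing $\bx^\sT\bS\bx$ over the set then certifies a positive bound. Under (H), this is impossible for $\delta\le\pi/(\pi-2)$.

\vspace{1em}
\noindent\textbf{Channels that need a spectral initialization.}
Suppose that $\E\{G\mid Y\}=0$. With $B=2$, consider the risk
\begin{equation}\label{eq:mimic}
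\Big\|\frac1n\sum_{i=1}^n\ell(\<\ba_i,\bv\>,y_i)-\E\,\ell(G,Y)\Big\|+\Big|\frac{\|\bv\|^2}d-1\Big|+\frac{|\<\bv,\bx\>|}d .
\end{equation}
It is small when $\bv$ is nearly orthogonal to the signal and yet passes the goodness-of-fit tests $\ell$.

\begin{corollary}\label{cor:even}
There is a vector-valued pseudo-Lipschitz $\ell$ for which $\cC>0$ if and only if
\[
\delta>\delta_{\rm c}:=1\Big/\E\Big(\sqrt{\E\{G^2\mid Y\}}-1\Big)^2 .
\]
\end{corollary}

The only difference from \eqref{eq:du} is the square root. In particular, $\delta_{\rm c}>\delta_{\rm u}$ whenever $\delta_{\rm u}$ is finite.

\vspace{1em}
\noindent\textbf{Binary signals.}
In the next formula the mean and the fluctuation compete. Let $\bx\in\{\pm1\}^d$ and $y_i=g_i+\omega_i$, with $\omega_i\sim\normal(0,\Delta)$.

\begin{corollary}\label{cor:bin}
Both parts of Theorem \ref{thm:main} hold for the problem $\min_{\bv\in\{\pm1\}^d}\|\bA\bv-\by\|^2/n$, with
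\[
\cC=\inf_{|\bar V|\le1}\ \Big(\sqrt{\Delta+\E(\bar V-X)^2}-\frac{|\E\{\bar VW\}|}{\sqrt\delta}\Big)_+^2+\Big(\sqrt{1-\E\bar V^2}-\frac{\E\sqrt{1-\bar V^2}}{\sqrt\delta}\Big)_+^2 .
\]
\end{corollary}

The first term alone is Gordon's formula for the box relaxation. The second term measures everything that an efficient proof can gain from integrality.

\section{Sketch of the Proof of Theorem \ref{thm:main}}\label{sec:sketch}

\noindent\textbf{The branching certificate.}
The basic semidefinite relaxation replaces $\bv$ by a mean $\vb$ and a covariance $\bSig$. Call a solution \emph{diffuse} if $\|\bSig\|_\op$ is a small multiple of $d$. We show that every diffuse solution has value at least $\cC-\eps$. Gordon's theorem gives \eqref{eq:C1} for the mean. An estimate on the number of outlying eigenvalues, uniform over all reweightings of the rows and columns of $\bA$, gives \eqref{eq:C2} for the covariance.

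The relaxation need not return a diffuse solution. We therefore branch on the position of $\bv$ along the large eigendirections, and solve again. On any long branch these directions are nearly orthogonal to one another, so an average of the solutions is diffuse.

\vspace{1em}
\noindent\textbf{The artificial AMP.}
The conditioning technique expresses the iterates of AMP through independent Gaussian fields. Lemma \ref{lem:sim} reverses this: given the fields, it produces a Gaussian design on which AMP has those fields.

\vspace{1em}
\noindent\textbf{Analysis of the first phase.}
Take a nearly optimal admissible model. Gordon's bound is often not tight, so no vector need have the law of $(\bar V,\bar U)$. We run an AMP whose iterates are conditional expectations of these variables. They form martingales and hence converge. The part of $(\bar V,\bar U)$ that they fail to reach is moved into the fluctuation. The key computation, \eqref{eq:key1}-\eqref{eq:key2}, shows that this transfer preserves \eqref{eq:C2}. For this reason no stability or convexity condition is needed.

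\vspace{1em}
\noindent\textbf{Analysis of the second phase.}
Let $\bsig$ and $\brho$ collect the resulting standard deviations. Condition \eqref{eq:C2} allows us to run a linear AMP whose iterates have $p=\Theta(d)$ columns and neither grow nor shrink. Summing its iterates gives standard Gaussian matrices $\bGam,\bGam'$ with
\[
\bA\bD_\bsig\bGam\approx\bD_\brho\bGam' .
\]
We take the rows of $\bGam$ and $\bGam'$ from the detection problem. In the null case, $\bA$ is a Gaussian design. In the planted case, the entries of $\bGam\bth$ and $\bGam'\bth$ have laws of our choice, subject only to having mean $0$ and variance $1$. The vector $\vb+\bD_\bsig\bGam\bth$ then has risk close to $\cC$. A certificate that exceeds $\cC+\eps$ tells the two cases apart.

\section{Discussion}

Theorem \ref{thm:main} reduces the certification problem for Gaussian GLMs to a scalar optimization. It shows that, under (H), a gap between AMP and convex relaxations in phase retrieval is unavoidable. It also gives artificial AMP a new use, as a sampler inside an average-case reduction.

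Several questions remain. We have not proved an unconditional lower bound, and it would be natural to show that constant-degree sum-of-squares cannot exceed $\cC$. The number of semidefinite programs in part (a) grows very quickly as $\eps\to0$, and we do not know when one program suffices. Finally, we have treated a single real vector $\bv$. The matrix Gordon inequality of \cite{MG26} may help with complex signals and multi-index models.

{\small
\begin{thebibliography}{BBKMW21}
\bibitem[BBKMW21]{BBKMW21} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein, \emph{Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs}, COLT, 2021.
\bibitem[BKM+19]{BKM19} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, \emph{Optimal errors and phase transitions in high-dimensional generalized linear models}, PNAS 116 (2019).
\bibitem[BKS13]{BKS13} B. Barak, G. Kindler, and D. Steurer, \emph{On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction}, ITCS, 2013.
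\bibitem[BKW20]{BKW20} A. S. Bandeira, D. Kunisky, and A. S. Wein, \emph{Computational hardness of certifying bounds on constrained PCA problems}, ITCS, 2020.
\bibitem[BM11]{BM11} M. Bayati and A. Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inf. Theory 57 (2011).
\bibitem[Bol14]{Bol14} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014).
\bibitem[BRS11]{BRS11} B. Barak, P. Raghavendra, and D. Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, FOCS, 2011.
\bibitem[CMW20]{CMW20} M. Celentano, A. Montanari, and Y. Wu, \emph{The estimation error of general first order methods}, COLT, 2020.
\bibitem[CSV13]{CSV13} E. J. Cand\`es, T. Strohmer, and V. Voroninski, \emph{PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming}, Comm. Pure Appl. Math. 66 (2013).
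\bibitem[CSX26]{CSX26} Y. Chen, Y. Shen, and X. Xu, \emph{Approximate message passing with random initialization for phase retrieval}, arXiv:2608.01654.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. M. Kane, and A. Stewart, \emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, FOCS, 2017.
\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, \emph{Computational-statistical gaps in Gaussian single-index models}, COLT, 2024.
\bibitem[GJJPR20]{GJJPR20} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran, \emph{Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes}, FOCS, 2020.
\bibitem[Gor88]{Gor88} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, 1988.
\bibitem[JMR16]{JMR16} A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, \emph{Phase transitions in semidefinite relaxations}, PNAS 113 (2016).
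\bibitem[Lu21]{Lu21} Y. M. Lu, \emph{Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles}, IEEE Trans. Inf. Theory 67 (2021).
\bibitem[MG26]{MG26} \emph{A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures}, arXiv:2612.20278.
\bibitem[MM19]{MM19} M. Mondelli and A. Montanari, \emph{Fundamental limits of weak recovery with applications to phase retrieval}, Found. Comput. Math. 19 (2019).
\bibitem[Mon19]{Mon19} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, FOCS, 2019.
\bibitem[MV21]{MV21} M. Mondelli and R. Venkataramanan, \emph{Approximate message passing with spectral initialization for generalized linear models}, AISTATS, 2021; arXiv:2010.03460.
\bibitem[MZ22]{MZ22} A. Montanari and K. Zhou, \emph{Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks}, preprint, 2022.
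\bibitem[MZ26]{MZ26} A. Montanari and K. Zhou, \emph{Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model}, arXiv:2606.28573.
\bibitem[Rag08]{Rag08} P. Raghavendra, \emph{Optimal algorithms and inapproximability results for every CSP?}, STOC, 2008.
\bibitem[Ran11]{Ran11} S. Rangan, \emph{Generalized approximate message passing for estimation with random linear mixing}, ISIT, 2011.
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, SODA, 2012.
\bibitem[TOH15]{TOH15} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT, 2015.
\bibitem[ZJVM26]{ZJVM26} Y. Zhang, H. C. Ji, R. Venkataramanan, and M. Mondelli, \emph{Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing}, arXiv:2602.09240.
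\end{thebibliography}}

\appendix

\section{Proofs of the Corollaries}\label{app:cor}

Consider an admissible model. Put $t^2=s^2+\sbar^2=\E V^2-m^2$ and $N=\E\{U^2\mid Y\}^{1/2}$. Given $Y$, the vector $(\bar U,\rho)$ has conditional $L^2$ norm $N$, and the vector $(sZ,\sbar)$ has conditional $L^2$ norm $t$. Moreover, $|\E\{\bar VW\}|\le s$ and $\E\sigma\le\sbar$. The triangle inequality and \eqref{eq:C1}-\eqref{eq:C2} therefore give
\begin{equation}\label{eq:N}
\Ln{N-t}\le|m|+t/\sqrt\delta .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:pr}]
Take $\bar V=\bar U=0$, $\sigma=\sqrt{\pi/2}$ and $\rho=|G|$, and let $\xi,\xi'$ be independent signs. This model has value $0$. Since $\E(\rho-\sbar)^2=\pi/2-1$, it is admissible when $\delta\le\pi/(\pi-2)$.

Conversely, for any admissible model let $L=\E(|U|-Y)^2$. Then $\Ln{N-Y}\le\sqrt L$, and \eqref{eq:N} gives
\[
\sqrt L+|m|\ge\big(1-2t\sqrt{2/\pi}+t^2\big)^{1/2}-t/\sqrt\delta .
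\]
If $2/\pi<1-1/\delta$, the right side is positive for all $t\in[0,2]$. Hence $\cC>0$.

Finally, let $\delta>1$ and suppose that $\bv$ has risk at most $\eps^2$. W.h.p., its projection $\bv'$ on $\bx^\perp$ then satisfies $\|\bv'\|\ge c\sqrt d$ and $\|\bA\bv'-\bD_{\bs e}\by\|\le C\eps\sqrt n$ for some $\bs e\in\{\pm1\}^n$. For fixed $\bv'$ and $\bs e$, this has probability at most $(C'\eps)^n$, because $\bA\bv'$ is independent of $\by$. Take a union bound over the $2^n$ sign vectors and over an $\eps\sqrt d$-net of size $(C/\eps)^d$. For small $\eps$ the bound tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:even}]
Let $\rho_*=\E\{G^2\mid Y\}^{1/2}$, and let $G'$ be a conditionally independent copy of $G$ given $Y$. Take $\bar V=\bar U=0$, $\sigma=1$, $\rho=\rho_*$ and $\xi'=G'/\rho_*$. This model has value $0$ for every $\ell$, and it is admissible when $\delta\le\delta_{\rm c}$.

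Conversely, suppose that $\cC=0$ for every $\ell$. Let $\ell$ exhaust a countable convergence-determining family of bounded Lipschitz functions, together with $u^2$. We obtain admissible models with $m\to0$, $t\to1$, and $(U,Y)\to(G,Y)$ in $\Was$. Let $\alpha=\alpha(Y)$ be continuous and bounded away from $0$ and $\infty$. Since $N^2/\alpha+t^2\alpha\ge2Nt$,
\[
\E\{(1-1/\alpha)U^2+t^2(1-\alpha)\}\le\E(N-t)^2 .
\]
By \eqref{eq:N}, in the limit $\E\{(1-1/\alpha)\rho_*^2+1-\alpha\}\le1/\delta$. Letting $\alpha$ approach $\rho_*$ gives $1/\delta_{\rm c}\le1/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bin}]
Take $B=1$, and add to the squared loss the penalty $\Lambda D(\bv)$, where $D(\bv)=d^{-1}\sum_j(|v_j|-1)^2$. Suppose that $\|\bA\|_\op$ and $\|\by\|/\sqrt n$ are bounded, which an algorithm can check. Rounding $\bv$ to its signs then changes the loss by at most $C\sqrt{D(\bv)}$. So the penalized minimum is within $O(1/\Lambda)$ of the binary minimum.

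The same holds for scalar models. Replace $V$ by ${\rm sign}(V)$, and $(\bar V,\sigma)$ by its conditional mean and standard deviation given $(X,W,\bar V,\sigma)$. Each variable moves by at most $\Ln{|V|-1}$. Lemma \ref{lem:repair} then restores admissibility by changing only $\bar U$ and $\rho$.

For binary $V$ we have $\sigma=(1-\bar V^2)^{1/2}$. Moreover $\E(U-Y)^2=\E(\bar U-Y)^2+\E\rho^2$, and $\E(mG+sZ-Y)^2=\Delta+\E(\bar V-X)^2$. Minimizing over the balls \eqref{eq:C1} and \eqref{eq:C2} gives the two terms of the formula. Now apply Theorem \ref{thm:main} with $\Lambda$ large.
\end{proof}

\section{Proof of the Main Result}\label{app:main}

\subsection{Diffuse Pseudo-Solutions}

A \emph{pseudo-solution} $\cP$ consists of a vector $\vb\in\R^d$, a symmetric matrix $\bS$, and probability measures $(\mu_j)_{j\le d}$, $(\mu'_i)_{i\le n}$ on the grid $d^{-1}\mathbb Z\cap[-d,d]$, subject to the following conditions.
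\begin{itemize}
\item $\bSig:=\bS-\vb\vb^\sT\succeq0$ and $\tr\,\bS\le B^2d$.
\item $\mu_j$ has mean $\bar v_j$, and its second moment is within $d^{-2}$ of $S_{jj}$.
\item $\mu'_i$ has mean $(\bA\vb)_i$, and its second moment is within $d^{-2}$ of $(\bA\bS\bA^\sT)_{ii}$.
\end{itemize}
Its statistic is
\[
\Psi(\cP)=\frac1n\sum_i\int\ell(u,y_i)\,\mu'_i({\rm d}u)+\frac1d\sum_j\int r(v,x_j)\,\mu_j({\rm d}v).
\]
Pseudo-solutions form the feasible set of a semidefinite program of polynomial size, and $\Psi$ is linear on this set. We call $\cP$ \emph{$\tau$-diffuse} if $\|\bSig\|_\op\le\tau d$.

\begin{lemma}[Variance profiles]\label{lem:bulk}
For every $\eta>0$ there is $\tau>0$ such that the following holds w.h.p. Let $\bSig\succeq0$ be any matrix with $\tr\,\bSig\le B^2d$ and $\|\bSig\|_\op\le\tau d$. Put $\sigma_j=\Sigma_{jj}^{1/2}$, $\rho_i=(\bA\bSig\bA^\sT)_{ii}^{1/2}$ and $\sbar^2=\tr\,\bSig/d$. Then
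\begin{equation}\label{eq:bulk}
\Big(\frac1n\sum_i(\rho_i-\sbar)^2\Big)^{1/2}\le\frac{\avg(\bsig)}{\sqrt\delta}+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta'\in(0,1)$. By homogeneity and compactness, there is a finite set $\mathcal A\subset(0,\infty)$ such that
\begin{equation}\label{eq:amgm}
\min_{\alpha\in\mathcal A}\,(a^2/\alpha+b^2\alpha)\le2ab+\eta'(a^2+b^2)\qquad\text{for all }a,b\ge0 .
\end{equation}
For $\bs\alpha\in\mathcal A^n$ and $\bs\gamma\in\mathcal A^d$, define
\[
\bN(\bA)=\bA^\sT(\bD_{\bs\alpha}^{-1}-\bI)\bA+\avg(\bs\gamma)\bD_{\bs\gamma}^{-1}-\frac1d\sum_i(1-\alpha_i)\,\bI .
\]

\emph{Fixed weights.} We claim that $\prob(\bN(\bA)\succeq-\eta'\bI)\to1$, uniformly in the weights. Apply Lemma \ref{lem:gordon} to the set of pairs $(\bv,\bu)$ with $\|\bv\|=1$, $\|\bu\|\le C_0$ and
\begin{equation}\label{eq:badpair}
\sum_i(1/\alpha_i-1)u_i^2+\avg(\bs\gamma)\sum_jv_j^2/\gamma_j-\frac1d\sum_i(1-\alpha_i)\le-\eta' .
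\end{equation}
Suppose that $\|\bu-\bz/\sqrt d\|\le\<\bw,\bv\>/\sqrt d$. For all real $u,z$ we have $(1/\alpha-1)u^2+(u-z)^2\ge(1-\alpha)z^2$. Together with Cauchy--Schwarz, this gives
\[
\sum_i(1/\alpha_i-1)u_i^2\ge\frac1d\sum_i(1-\alpha_i)z_i^2-\Big(\frac1d\sum_j\gamma_jw_j^2\Big)\sum_jv_j^2/\gamma_j .
\]
By Chebyshev's inequality, the two Gaussian averages are within $o(1)$ of their means, with probability tending to one uniformly in the weights. This contradicts \eqref{eq:badpair} and proves the claim.

\emph{All weights at once.} For fixed weights and large $d$, the set
\[
\mathcal E=\{\bA':\|\bA'\|_\op\le C_0,\ \bN(\bA')\succeq-\eta'\bI\}
\]
has probability at least $1/2$. Suppose that $\|\bA\|_\op\le C_0$ and that $\bN(\bA)$ has $N_0$ eigenvalues below $-2\eta'$. For every $\bA'\in\mathcal E$, the matrix $\bN(\bA')-\bN(\bA)$ then has $N_0$ eigenvalues above $\eta'$. Hence
\[
\eta'\sqrt{N_0}\le\|\bN(\bA')-\bN(\bA)\|_F\le C_1\|\bA'-\bA\|_F,
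\]
where $C_1$ depends only on $\mathcal A$ and $\delta$. By Gaussian isoperimetry, this event has probability at most $\exp(-dN_0\eta'^2/(2C_1^2))$. There are $|\mathcal A|^{n+d}$ choices of weights. So for a large constant $N_0$, w.h.p.\ no choice gives $N_0$ eigenvalues below $-2\eta'$. On this event, for all weights and all $\bSig$ as in the statement,
\begin{equation}\label{eq:trN}
\tr(\bN\bSig)/d\ge-2\eta'B^2-C_2\tau,
\end{equation}
where $C_2$ does not depend on $\tau$.

\emph{Choice of the weights.} We may assume $\sbar>0$. The left side of \eqref{eq:trN} equals
\[
\frac1d\sum_i\big(\rho_i^2/\alpha_i+\sbar^2\alpha_i-\rho_i^2-\sbar^2\big)+\avg(\bs\gamma)\cdot\frac1d\sum_j\sigma_j^2/\gamma_j .
\]
Choose $\alpha_i$ and $\gamma_j$ by \eqref{eq:amgm}, for the pairs $(\rho_i,\sbar)$ and $(\sigma_j,\sbar)$. The first term is then at most $-d^{-1}\sum_i(\rho_i-\sbar)^2+C\eta'$, with $C=C(B,\delta)$. By the AM--GM inequality, the second term is at most
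\[
\Big(\frac1{2\sbar d}\sum_j(\sbar^2\gamma_j+\sigma_j^2/\gamma_j)\Big)^2\le\big(\avg(\bsig)+\eta'\sbar\big)^2 .
\]
Taking first $\eta'$ and then $\tau$ small gives \eqref{eq:bulk}.
\end{proof}

\begin{proposition}\label{prop:diffuse}
For every $\eps>0$ there is $\tau>0$ such that, w.h.p., every $\tau$-diffuse pseudo-solution satisfies $\Phi(\Psi(\cP))\ge\cC-\eps$.
\end{proposition}

\begin{proof}
Fix a small $\eta>0$. A \emph{configuration} is a family of laws $(\mu_j),(\mu'_i)$ on the grid, whose means $\vb,\ub$ and standard deviations $\bsig,\brho$ satisfy
\[
\|\vb\|^2+\|\bsig\|^2\le B^2d+1,\qquad\|\ub\|\le C_0B\sqrt d,
\]
as well as \eqref{eq:bulk} with $\sbar=\|\bsig\|/\sqrt d$. Call it \emph{bad} if its statistic has $\Phi(\Psi)<\cC-\eps$. The set of bad configurations depends only on $(\bx,\by)$. Take $\tau$ from Lemma \ref{lem:bulk}, applied with $\eta/2$. Then, w.h.p., every $\tau$-diffuse pseudo-solution gives a configuration with $\ub=\bA\vb$. It remains to show that w.h.p.\ no bad configuration satisfies this equation.

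Let $\bPi$ be the projector on $\bx^\perp$. Write $\bA=\bg\bx^\sT/d+\tilde\bA\bPi$, where $\tilde\bA$ is a Gaussian design independent of $(\bg,\by)$. Put $m_d=\<\bx,\vb\>/d$ and $s_d=\|\bPi\vb\|/\sqrt d$. Condition on $(\bg,\by)$, and apply Lemma \ref{lem:gordon} to the closure of the set of pairs $(\bPi\vb,\ub-m_d\bg)$ coming from bad configurations. It now suffices to show that, w.h.p., no bad configuration satisfies
\begin{equation}\label{eq:aux}
\|\ub-m_d\bg-s_d\bz\|\le\<\bw,\bPi\vb\>/\sqrt d+1 .
\end{equation}

The empirical laws of $(x_j,w_j)$ and of $(g_i,y_i,z_i)$ converge in $\Was$, in probability, to the laws of $(X,W)$ and $(G,Y,Z)$. Given a configuration that satisfies \eqref{eq:aux}, we build a scalar model. Draw $j$ uniformly, and couple $(x_j,w_j)$ optimally with $(X,W)$. Set $\bar V=\bar v_j$ and $\sigma=\sigma_j$, and draw $V$ from $\mu_j$, conditionally independently. This defines $\xi$, which we take to be an independent sign when $\sigma=0$. Treat the rows in the same way.

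Uniformly over configurations, we have $m=m_d+o(1)$, $s=s_d+o(1)$ and $\E\{\bar VW\}=\<\bw,\bPi\vb\>/d+o(1)$. Hence the model violates the admissibility constraints by at most $2\eta$, and its value is $\Phi(\Psi)+o(1)$. By Lemma \ref{lem:repair}, $\Phi(\Psi)\ge\cC-C\eta$. For small $\eta$, the configuration is not bad.
\end{proof}

\subsection{The Branching Certificate: Proof of Theorem \ref{thm:main}(a)}

Let $L_\Phi$ be the Lipschitz constant of $\Phi$, and choose $\eta>0$ with $4L_\Phi\eta\le\eps$. Take $\tau$ from Proposition \ref{prop:diffuse}, applied with $\eps/2$. Put $K=2B+1$. Choose an integer $J$, and then $\gamma\in(0,1/J)$, so that
\begin{equation}\label{eq:Jgamma}
8K^2/J+6J^2\gamma^2+6\gamma\le\tau .
\end{equation}
For $\bb\in\R^d$, let $\bS_\bb(\cP)=\bSig+(\vb-\bb)(\vb-\bb)^\sT$. This matrix is an affine function of $\cP$, and it dominates $\bSig$.

\vspace{.5em}
\noindent\textbf{The algorithm.}
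Output $-\infty$ if $\|\bA\|_\op>C_0$, if $\|\by\|^2>(\E Y^2+1)n$, or if $d$ is below a fixed constant. Otherwise, all the vectors $\Psi(\bv,\bA\bv)$ lie in a fixed ball of $\R^k$. For each point $\zeta$ of an $\eta/2$-net of this ball, grow a tree of depth $J^2$ as follows.

A node is a pair $(E,\bb)$, where $E$ is a subspace of $\R^d$ and $\bb\in E$. The root is $(\{0\},0)$. A node at depth $t$ is \emph{open} if some pseudo-solution $\cP$ satisfies
\begin{equation}\label{eq:open}
\|\Psi(\cP)-\zeta\|\le\eta,\qquad\tr\big(\bP_E\,\bS_\bb(\cP)\big)\le t\gamma^2d,
\end{equation}
where $\bP_E$ is the projector on $E$. This is a semidefinite feasibility problem. Only open nodes have children. At an open node, pick one such $\cP$. Let $E'$ be spanned by $E$ and by the eigenvectors of $\bS_\bb(\cP)$ with eigenvalue above $\gamma d$. The children are the pairs $(E',\bb+\bb')$, where $\bb'$ ranges over a $\gamma\sqrt d$-net of the ball of radius $B\sqrt d$ in $E'\cap E^\perp$.

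Say that $\zeta$ \emph{survives} if its tree has an open node at depth $J^2$. Output the minimum of $\Phi(\zeta)-L_\Phi\eta$ over the surviving points.

\vspace{.5em}
\noindent\textbf{Running time.}
At an open node, \eqref{eq:open} gives $\|\bP_E\vb-\bb\|^2\le d$. So $\|\bb\|\le(B+1)\sqrt d$ and $\tr\,\bS_\bb\le K^2d$. Each step therefore adds at most $K^2/\gamma$ dimensions, and the size of the tree is bounded independently of $d$.

\vspace{.5em}
\noindent\textbf{Validity on every input.}
Let $\|\bv\|\le B\sqrt d$, and let $\zeta$ be a net point within $\eta/2$ of $\Psi(\bv,\bA\bv)$. Take $\vb=\bv$ and $\bS=\bv\bv^\sT$, and let $\mu_j,\mu'_i$ be the unbiased roundings of $v_j$ and $(\bA\bv)_i$ to the grid. This pseudo-solution has statistic within $O(1/d)$ of $\Psi(\bv,\bA\bv)$. It also satisfies $\tr(\bP_E\bS_\bb)=\|\bP_E\bv-\bb\|^2$. Moving to the nearest child increases the last quantity by at most $\gamma^2d$. Thus $\zeta$ survives, and the output is at most $\Phi(\Psi(\bv,\bA\bv))$.

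\vspace{.5em}
\noindent\textbf{Value on typical inputs.}
Suppose that $\zeta$ survives, along a path $(E_t,\bb_t,\cP_t)_{t\le J^2}$. The increments of $\bb_t$ are orthogonal, and their squared norms sum to at most $K^2d$. Hence there is a window $I=\{t_0,\dots,t_0+J-1\}\subset[0,J^2)$ on which $\|\bb_t-\bb_{t_0}\|^2\le K^2d/J$. Let $\cP$ be the average of the $\cP_t$ over $t\in I$.

Fix a unit vector $\bw$. Split it into its components in $E_t$, in $E_{t+1}\cap E_t^\perp$ and in $E_{t+1}^\perp$, and call the middle component $\bw_t$. By \eqref{eq:open} and the definition of $E_{t+1}$,
\[
\bw^\sT\bS_{\bb_t}(\cP_t)\bw\le3d\,\big(J^2\gamma^2+K^2\|\bw_t\|^2+\gamma\big).
\]
We have $\sum_t\|\bw_t\|^2\le1$, and $\bS_{\bb_{t_0}}(\cP_t)\preceq2\bS_{\bb_t}(\cP_t)+(2K^2d/J)\bI$. Averaging over $I$ and using \eqref{eq:Jgamma} gives $\bS_{\bb_{t_0}}(\cP)\preceq\tau d\,\bI$. So $\cP$ is $\tau$-diffuse, and $\|\Psi(\cP)-\zeta\|\le\eta$. By Proposition \ref{prop:diffuse}, the output is w.h.p.\ at least $\cC-\eps/2-2L_\Phi\eta\ge\cC-\eps$. \qed

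\subsection{The Artificial AMP}

The next lemma is the conditioning technique of \cite{Bol14,BM11}, used for sampling as in \cite{Lu21}.

Fix $T$, and let $(T+1)p\le\min(n,d)$. Let $\bZ_t\in\R^{n\times p}$ and $\bW_t\in\R^{d\times p}$, for $0\le t\le T$, be independent standard Gaussian matrices, independent of a $\sigma$-field $\cF$. Let $\bF_t\in\R^{d\times p}$ be determined by $\cF$ and $(\bZ_l,\bW_l)_{l<t}$. Let $\bH_t\in\R^{n\times p}$ be determined by the same data together with $\bZ_t$.

Set $\bP_{-1}=0$ and $\bQ_{-1}=0$. Let $\bR_t$ and $\bL_t$ be the polar factors of $\bQ_{t-1}^\perp\bF_t$ and $\bP_{t-1}^\perp\bH_t$. If there is a rank defect, complete them to orthonormal frames in the ranges of $\bQ_{t-1}^\perp$ and $\bP_{t-1}^\perp$. Put $\bQ_t=\bQ_{t-1}+\bR_t\bR_t^\sT$ and $\bP_t=\bP_{t-1}+\bL_t\bL_t^\sT$. Finally, for a Gaussian design $\bXi$ independent of all of the above, define
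\begin{equation}\label{eq:sim}
\bM=\frac1{\sqrt d}\sum_{t=0}^T\big(\bP_{t-1}^\perp\bZ_t\bR_t^\sT+\bL_t\bW_t^\sT\bQ_t^\perp\big),\qquad
\bA=\bM+\bP_T^\perp\bXi\,\bQ_T^\perp .
\end{equation}

\begin{lemma}[Building the design from the fields]\label{lem:sim}
The matrix $\bA$ is a Gaussian design independent of $\cF$, and $\bA\bF_t=\bM\bF_t$ for all $t$. Suppose further that w.h.p.\ the matrices
\[
\bF_l^\sT\bF_t/d-\ind_{l=t}\bI,\qquad\bH_l^\sT\bH_t/n-\ind_{l=t}\bI,\qquad\ind_{l<t}\,\bH_l^\sT\bZ_t/n
\]
all have operator norm at most $\eta$, where $\eta$ is small in terms of $T$. Then w.h.p.
\begin{equation}\label{eq:amp}
\Big\|\bA\bF_t-\bZ_t-\frac1{\sqrt\delta}\sum_{l<t}\bH_l\,\frac{\bW_l^\sT\bF_t}d\Big\|_\op\le C(T,\delta)\,\eta\sqrt d .
\end{equation}
\end{lemma}

The sum in \eqref{eq:amp} is the Onsager term of AMP.

\begin{proof}
Start from $\bXi$ and make one substitution at a time. Given the past, $\bR_t$ is fixed, and
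\[
\bP_{t-1}^\perp\bXi\bQ_{t-1}^\perp=\bP_{t-1}^\perp(\bXi\bR_t)\bR_t^\sT+\bP_{t-1}^\perp\bXi\bQ_t^\perp .
\]
Here $\bXi\bR_t$ is independent of $\bXi\bQ_t^\perp$ and has the law of $\bZ_t/\sqrt d$. Replacing it by $\bZ_t/\sqrt d$ leaves the conditional law of the whole matrix unchanged. In the same way we may then replace $\bL_t^\sT\bXi$ by $\bW_t^\sT/\sqrt d$. After the last substitution we reach \eqref{eq:sim}. This proves the first claim. The second holds because $\bQ_T^\perp\bF_t=0$.

From \eqref{eq:sim} we obtain the exact identity
\[
\sqrt d\,\bA\bR_t=\bZ_t-\sum_{l<t}\bL_l\bL_l^\sT\bZ_t+\sum_{l<t}\bL_l\bW_l^\sT\bR_t .
\]
By induction on $t$, the hypotheses give $\bR_t=\bF_t/\sqrt d+O(\eta)$ and $\bL_t=\bH_t/\sqrt n+O(\eta)$ in operator norm. The matrices $\bA$, $\bZ_t/\sqrt d$ and $\bW_t/\sqrt d$ are bounded w.h.p. Substituting yields \eqref{eq:amp}.
\end{proof}

\subsection{Analysis of the First Phase}

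Let $\cN$ be the set of laws on $\R$ with mean $0$ and variance $1$. Let $\cN_0\subset\cN$ consist of those whose density with respect to $\normal(0,1)$ is smooth and bounded away from $0$ and $\infty$. The set $\cN_0$ is $\Was$-dense in $\cN$. To see this, first approximate by a finitely supported $\xi$ with law in $\cN$. Then replace $\xi$ by $\sqrt{1-\eta^2}\,\xi+\eta\,\normal(0,1)$, and mix the resulting law with $\normal(0,1)$ with weight $\eta$.

\begin{lemma}[Constructing the mean]\label{lem:first}
For every $\eps>0$, there are laws $\nu_1,\dots,\nu_K\in\cN_0$ and random objects $\bM,\bP,\bQ,\by,\vb,\bsig,\brho$, together with types ${\sf k}_j,{\sf k}'_i\in\{1,\dots,K\}$, which have the following properties.
\begin{enumerate}
\item[(i)] $\bP$ and $\bQ$ are projectors, $\bQ\vb=\vb$, the ranks of $\bM,\bP,\bQ$ are bounded, and $\|\bM\|_\op\le2C_0$ w.h.p. If $\bXi$ is an independent Gaussian design, then $(\bM+\bP^\perp\bXi\bQ^\perp,\by)$ follows the GLM.
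\item[(ii)] The empirical laws of $\bsig$ and $\brho$ converge in probability to those of finitely supported variables $\tilde\sigma>0$ and $\tilde\rho\ge0$ that satisfy \eqref{eq:C2}. All entries lie in the respective supports.
\item[(iii)] Let $\xi_j\sim\nu_{{\sf k}_j}$ and $\xi'_i\sim\nu_{{\sf k}'_i}$ be conditionally independent, and put $\bv^\circ=\vb+\bD_\bsig\bxi$ and $\bu^\circ=\bM\vb+\bD_\brho\bxi'$. Then w.h.p.\ $\|\bv^\circ\|\le(B+\eps)\sqrt d$ and $\Phi(\Psi(\bv^\circ,\bu^\circ))\le\cC+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from an admissible model with value below $\cC+\eps/2$. We will make finitely many approximations, each of which moves $U$ and $V$ by an arbitrarily small amount in $L^2$.

\emph{Step 1: normal form.}
Replace $W$ by $\kappa W+\sqrt{1-\kappa^2}\,W'$, where $W'$ is an independent standard Gaussian, and choose $\kappa\in[0,1]$ to make \eqref{eq:C1} an equality. Then $\bar U=mG+sZ+\E\{\bar VW\}H/\sqrt\delta$ for some $H$ with $\E H^2=1$.

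Lipschitz functions are dense in $L^2$. So we may add a small function of $(X,W)$ to $\bar V$, and a small function of $(G,Y,Z)$ to $H$, in such a way that $s>0$ and both $\E\{\bar V\mid X,W\}$ and $\E\{H\mid G,Y,Z\}$ are Lipschitz. Renormalize $H$, and redefine $\bar U$ by the formula above. We arrive at
\[
\bar V=mX+sF,\qquad\bar U=mG+s\big(Z+cH/\sqrt\delta\big),
\]
where $\E F^2=\E H^2=1$, $\E\{FX\}=0$ and $c=\E\{FW\}$. Condition \eqref{eq:C2}, and the conditions on $\xi$ and $\xi'$, are unaffected.

\emph{Step 2: state evolution.}
Using independent Brownian bridges, extend $W$ and $Z$ to Brownian motions with $\cW(1)=W$ and $\cZ(1)=Z$. Set $f_0=h_0=0$ and $a_0=b_0=0$. For $t\ge1$, define
\[
f_t=\E\{F\mid X,\cW(b_{t-1})\},\quad a_t=\E f_t^2,\qquad h_t=\E\{H\mid G,Y,\cZ(a_t)\},\quad b_t=\E h_t^2 .
\]
The variables $f_t$ and $h_t$ are Lipschitz functions of their arguments. By the Markov property, they do not change if we condition on the whole path up to the indicated time. By induction, $(a_t)$ and $(b_t)$ are non-decreasing sequences in $[0,1]$, and $(f_t)_{t\ge1}$ and $(h_t)_{t\ge1}$ are martingales.

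Put $\alpha_t=\sqrt{a_t-a_{t-1}}$, $\beta_t=\sqrt{b_t-b_{t-1}}$ and $\beta_0=0$. Note that $\beta_t\to0$. Write $\cZ(a_t)=\sum_{l=1}^t\alpha_lZ_l$ and $\cW(b_t)=\sum_{l=1}^t\beta_lW_l$, with i.i.d.\ standard Gaussians $Z_l$ and $W_l$. For $l<t$ we have $\E\{W_lf_t\}=\E\{W_lF\}=c\beta_l$, while $\E\{W_lf_t\}=0$ for $l\ge t$. Hence
\begin{equation}\label{eq:ons}
\E\{W_l(f_t-f_{t-1})\}=c\,\beta_l\,\ind_{l=t-1}.
\end{equation}

\emph{Step 3: the iteration.}
Fix a large $T$, and apply Lemma \ref{lem:sim} with $p=1$. Let $\cF$ contain the channel noise and the auxiliary Gaussian vectors used below. Take $\bF_0=\bx$, so that $\bA\bx=\bZ_0$. Set $\bg=\bZ_0$ and $y_i=q(g_i,\omega_i)$.

For $t\ge1$, let $\bF_t$ be the function $(f_t-f_{t-1})/\alpha_t$, evaluated coordinatewise on $(\bx,\bW_1,\dots,\bW_{t-1})$. Let $\bH_t$ be the function $(h_t-h_{t-1})/\beta_t$, evaluated on $(\bg,\by,\bZ_1,\dots,\bZ_t)$. For $\bH_0$, and whenever a denominator vanishes, use an auxiliary independent standard Gaussian vector instead. Put $\bP=\bP_T$, $\bQ=\bQ_T$ and $\vb=m\bx+s\sum_{t=1}^T\alpha_t\bF_t$. Property (i) follows from Lemma \ref{lem:sim} and the identity $\bM=\bA-\bP^\perp\bA\bQ^\perp$.

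Martingale increments are orthogonal, and $\E\{f_tX\}=0$. By the law of large numbers, the hypotheses of Lemma \ref{lem:sim} hold for every $\eta>0$. Multiply \eqref{eq:amp} by $\alpha_t$, use \eqref{eq:ons}, and sum over $t$. Up to an error of norm $o(\sqrt d)$, the vector $\bM\vb$ is the coordinatewise evaluation of
\begin{equation}\label{eq:Mv}
mG+s\big(\cZ(a_T)+c\,h_{T-1}/\sqrt\delta\big).
\end{equation}
Let $\Theta=(X,\cW(b_{T-1}))$ and $\Theta'=(G,Y,\cZ(a_T))$. In the same sense, $\vb$ is the evaluation of $\E\{V\mid\Theta\}$. The variable \eqref{eq:Mv} differs from $\E\{U\mid\Theta'\}$ by $s|c|\beta_T/\sqrt\delta$ in $L^2$, which is small for large $T$.

\emph{Step 4: the remaining fluctuation satisfies \eqref{eq:C2}.}
Define
\begin{align*}
\sigma_T^2&=\Var(V\mid\Theta)=\E\{\sigma^2\mid\Theta\}+s^2\Var(F\mid\Theta),\\
\rho_T^2&=\Var(U\mid\Theta')=\E\{\rho^2\mid\Theta'\}+\Var(\bar U\mid\Theta').
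\end{align*}
Then $\sbar_T^2:=\E\sigma_T^2=\sbar^2+s^2(1-a_T)$. Given $\Theta'$, the two vectors
\[
\Big(\rho,\ s\big(Z-\cZ(a_T)\big)+sc\,(H-h_T)/\sqrt\delta\Big)\qquad\text{and}\qquad\Big(\sbar,\ s\big(Z-\cZ(a_T)\big)\Big)
\]
have conditional $L^2$ norms $\rho_T$ and $\sbar_T$. The triangle inequality and \eqref{eq:C2} give
\begin{equation}\label{eq:key1}
\delta\,\E(\rho_T-\sbar_T)^2\le(\E\sigma)^2+s^2c^2(1-b_T).
\end{equation}
On the other hand, $\E\{(F-f_T)(W-\cW(b_{T-1}))\}=c(1-b_{T-1})$. By the conditional Cauchy--Schwarz inequality, $\E\{\Var(F\mid\Theta)^{1/2}\}\ge|c|\sqrt{1-b_{T-1}}$. Jensen's inequality for the Euclidean norm now gives
\begin{equation}\label{eq:key2}
(\E\sigma_T)^2\ge(\E\sigma)^2+s^2c^2(1-b_{T-1}).
\end{equation}
Since $b_{T-1}\le b_T$, the pair $(\sigma_T,\rho_T)$ satisfies \eqref{eq:C2}.

\emph{Step 5: finitely many types.}
Write $V=\E\{V\mid\Theta\}+\sigma_T\xi_T$, where the conditional law $\nu_\Theta$ of $\xi_T$ lies in $\cN$. The map $\Theta\mapsto(\sigma_T,\nu_\Theta)$ is measurable, and $(\cN,\Was)$ is bounded and separable. So there is a map $\Theta\mapsto(\tilde\sigma,\tilde\nu_\Theta)$, with finitely many values in $(0,\infty)\times\cN_0$, for which
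\[
\E\big(|\sigma_T-\tilde\sigma|+\sigma_T\Was(\nu_\Theta,\tilde\nu_\Theta)\big)^2
\]
is arbitrarily small. We may choose its level sets to have positive probability, and boundaries of probability zero. Replacing $(\sigma_T,\nu_\Theta)$ by $(\tilde\sigma,\tilde\nu_\Theta)$ changes the law of $(X,V)$ arbitrarily little in $\Was$. Do the same for the rows. Then shrink $\tilde\rho$ slightly towards $\Ln{\tilde\sigma}$, so that \eqref{eq:C2} holds exactly.

Let $\nu_1,\dots,\nu_K$ list the laws used. Define $\bsig$, $\brho$ and the types by evaluating these step functions coordinatewise. This gives (ii). By the law of large numbers, the empirical laws of $(x_j,v^\circ_j)$ and $(y_i,u^\circ_i)$ converge in $\Was$, in probability. Their limits are as close as we wish to the original laws of $(X,V)$ and $(Y,U)$. This gives (iii).
\end{proof}

\subsection{Analysis of the Second Phase}

\begin{lemma}[Planting the fluctuation]\label{lem:second}
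Take the objects of Lemma \ref{lem:first}. There is $\lambda>0$ such that the following holds when $p/d\to\lambda$. An efficient randomized procedure maps these objects, and matrices $\bGam\in\R^{d\times p}$ and $\bGam'\in\R^{n\times p}$, to a matrix $\bA$ with $\bA\vb=\bM\vb$. If $\bGam$ and $\bGam'$ are independent standard Gaussian matrices, independent of the first phase, then $(\bA,\by)$ follows the GLM, and w.h.p.
\begin{equation}\label{eq:check}
\|\bA\|_\op\le C_0,\qquad\|\bA\bD_\bsig\bGam-\bD_\brho\bGam'\|_\op\le\eps\sqrt d .
\end{equation}
\end{lemma}

\begin{proof}
After rescaling $\bsig$, $\brho$ and $\eps$, we may assume that $\Ln{\tilde\sigma}=1$. Put
\[
\beta=\Ln{\tilde\rho-1},\qquad\kappa=\sqrt\delta\,\beta/\E\tilde\sigma .
\]
Condition \eqref{eq:C2} says exactly that $\kappa\le1$. Let $\varphi_i=(\rho_i-1)/\beta$, or $\varphi_i=1$ if $\beta=0$.

Fix an integer $J$. Consider independent standard Gaussian matrices $\bZ_t\in\R^{n\times p}$ and $\bW_t,\bW'_t\in\R^{d\times p}$ for $0\le t<J$, and one more matrix $\bW_{-1}$. Put $\hat\bW_t=\kappa\bW_{t-1}+\sqrt{1-\kappa^2}\,\bW'_t$. The procedure samples all these matrices from their conditional Gaussian law, given that
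\[
J^{-1/2}\sum_{t=0}^{J-1}\hat\bW_t=\bGam,\qquad J^{-1/2}\sum_{t=0}^{J-1}\bZ_t=\bGam' .
\]
It then applies the construction \eqref{eq:sim} with
\[
\bF_t=\bD_\bsig\hat\bW_t,\qquad\bH_t=\bD_{\bs\varphi}\bZ_t,
\]
and calls the resulting matrix $\bXi$. Its output is $\bA=\bM+\bP^\perp\bXi\bQ^\perp$, where $\bM,\bP,\bQ$ come from the first phase. Since $\bQ\vb=\vb$, we have $\bA\vb=\bM\vb$.

Now let $\bGam$ and $\bGam'$ be Gaussian as in the statement. The sampled matrices are then independent and standard Gaussian. Apply Lemma \ref{lem:sim}, with $\cF$ generated by the first phase, by $\bW_{-1}$ and by the $\bW'_t$. It shows that $\bXi$ is a Gaussian design independent of the first phase. By Lemma \ref{lem:first}(i), $(\bA,\by)$ follows the GLM.

By Lemma \ref{lem:conc}, the hypotheses of Lemma \ref{lem:sim} hold with $\eta=C_J\sqrt\lambda$. Likewise, $\bW_l^\sT\bF_t/d$ is w.h.p.\ within $\eta$ of $\kappa\,\E\{\tilde\sigma\}\ind_{l=t-1}\bI$. Put $\bZ_{-1}=0$. By the choice of $\kappa$, \eqref{eq:amp} becomes
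\[
\bXi\bD_\bsig\hat\bW_t=\bZ_t+(\bD_\brho-\bI)\bZ_{t-1}+O_J(\sqrt{\lambda d})
\]
in operator norm. Summing over $t$ gives
\[
\bXi\bD_\bsig\bGam-\bD_\brho\bGam'=-J^{-1/2}(\bD_\brho-\bI)\bZ_{J-1}+O_J(\sqrt{\lambda d}).
\]
The first term on the right has norm at most $C\sqrt{d/J}$, where $C$ does not depend on $J$ or on $\lambda\le1$. Finally,
\[
\bA\bD_\bsig\bGam-\bD_\brho\bGam'=\bP^\perp(\bXi\bD_\bsig\bGam-\bD_\brho\bGam')+\bM\bD_\bsig\bGam-\bP^\perp\bXi\,\bQ\bD_\bsig\bGam-\bP\bD_\brho\bGam' .
\]
The matrices $\bM\bD_\bsig$, $\bQ\bD_\bsig$ and $\bP\bD_\brho$ have bounded rank and bounded norm, and they are independent of $(\bGam,\bGam')$. So the last three terms have norm $O(\sqrt p)$ w.h.p. Choose first $J$ large and then $\lambda$ small.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem \ref{thm:main}(b)}

Apply Lemmas \ref{lem:first} and \ref{lem:second} with a parameter $\eps'\in(0,1)$ to be chosen below.

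\vspace{.5em}
\noindent\textbf{The channel.}
Let $\phi_{\sf k}$ be the density of $\nu_{\sf k}$ with respect to $\normal(0,1)$. Choose $\pi_0>0$ with $\pi_0\sum_{\sf k}\phi_{\sf k}\le1/2$. Define a channel with outputs $\{0,1,\dots,K\}$ by
\[
p({\sf k}\mid g)=\pi_0\,\phi_{\sf k}(g)\quad({\sf k}\ge1),\qquad p(0\mid g)=1-\pi_0\sum_{{\sf k}\ge1}\phi_{\sf k}(g).
\]
Each label ${\sf k}\ge1$ has probability $\pi_0$, and given this label the input has law $\nu_{\sf k}$. So \eqref{eq:blind} holds for these labels. It then holds for the label $0$ as well, since $\E G=0$ and $\E G^2=1$. Thus the channel is blind. Set $\delta_0=2(1+\delta)/(\pi_0\lambda)$.

\vspace{.5em}
\noindent\textbf{The test.}
Given an instance in dimension $p$, put $d=\lceil p/\lambda\rceil$. In both the null and the planted case, w.h.p.\ each label ${\sf k}\ge1$ occurs at least $n+d$ times. If this fails, answer arbitrarily.

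Draw the objects of Lemma \ref{lem:first}, which do not depend on the instance. As row $j$ of $\bGam$, take the first unused vector $\bs\gamma_l$ with label ${\sf k}_j$. Fill $\bGam'$ in the same way, using the types ${\sf k}'_i$. Construct $\bA$ by Lemma \ref{lem:second}, and run the certificate on $(\bA,\by,\bx)$. Answer ``null'' if \eqref{eq:check} holds with $\eps'$ and the output of the certificate is at least $\cC+\eps$. Otherwise answer ``planted''.

\vspace{.5em}
\noindent\textbf{The null case.}
Here $\bGam$ and $\bGam'$ are standard Gaussian and independent of the first phase. By Lemma \ref{lem:second}, $(\bA,\by)$ follows the GLM and \eqref{eq:check} holds w.h.p. By the assumption on the certificate, the test answers ``null'' w.h.p.

\vspace{.5em}
\noindent\textbf{The planted case.}
Given the first phase, the entries of $\bxi=\bGam\bth$ and $\bxi'=\bGam'\bth$ are independent, with laws $\nu_{{\sf k}_j}$ and $\nu_{{\sf k}'_i}$. So the conclusion of Lemma \ref{lem:first}(iii) holds w.h.p. If \eqref{eq:check} fails, the test answers correctly. If it holds, then
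\[
\|\bA\bv^\circ-\bu^\circ\|=\|(\bA\bD_\bsig\bGam-\bD_\brho\bGam')\bth\|\le\eps'\sqrt d .
\]
Let $\bv$ be the projection of $\bv^\circ$ on the ball of radius $B\sqrt d$. Then $\|\bv-\bv^\circ\|\le\eps'\sqrt d$ and $\|\bA\bv-\bu^\circ\|\le(C_0+1)\eps'\sqrt d$. Hence, w.h.p.,
\[
\OPT\le\Phi(\Psi(\bv,\bA\bv))\le\cC+C\eps',
\]
where $C$ does not depend on $\eps'$. Choose $\eps'<\eps/C$. The output of a certificate never exceeds $\OPT$, so the test answers ``planted''. \qed

\section{Auxiliary Lemmas}

The first lemma is the one-sided Gaussian min-max theorem \cite{Gor88,TOH15}, which needs no convexity. It is applied to $\min_{(\bv,\bu)\in\cK}\max_{\|\bs\lambda\|=1}\<\bs\lambda,\bA\bv-\bu\>$ at level $0$.

\begin{lemma}\label{lem:gordon}
Let $\cK\subset\R^d\times\R^n$ be compact, let $\bA$ be a Gaussian design, and let $\bz\in\R^n$ and $\bw\in\R^d$ be independent standard Gaussian vectors. Then
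\[
\prob\big(\exists(\bv,\bu)\in\cK:\bA\bv=\bu\big)\le2\,\prob\Big(\exists(\bv,\bu)\in\cK:\Big\|\bu-\frac{\|\bv\|}{\sqrt d}\,\bz\Big\|\le\frac{\<\bw,\bv\>}{\sqrt d}\Big).
\]
\end{lemma}

The second lemma is the usual consequence of Bernstein's inequality and a net of the sphere.

\begin{lemma}\label{lem:conc}
Let $\bZ\in\R^{N\times N'}$ be standard Gaussian with $N'\le N$, and let $\bsig\in[-1,1]^N$. With probability at least $1-2e^{-N'}$,
\[
\|\bZ^\sT\bD_\bsig\bZ/N-\avg(\bsig)\bI\|_\op\le C\sqrt{N'/N},
\]
where $C$ is a universal constant.
\end{lemma}

\begin{lemma}\label{lem:repair}
Suppose that a scalar model satisfies $\Ln V\le B$, \eqref{eq:C1} and \eqref{eq:C2}, each up to an additive error $\eta\le1$. Then it can be made admissible by moving $U$ and $V$ by at most $C\eta$ in $L^2$. In particular, its value is at least $\cC-C\eta$. If $\Ln V\le B$ holds exactly, only $\bar U$ and $\rho$ need to change.
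\end{lemma}

\begin{proof}
Move $\bar U$ along the segment towards $mG+sZ$ until \eqref{eq:C1} holds. Move $\rho$ along the segment towards $\sbar$ until \eqref{eq:C2} holds. Each variable moves by at most $\eta$, and $\rho$ stays non-negative. If necessary, multiply $\bar V,\sigma,\bar U,\rho$ by $B/(B+\eta)$. This preserves \eqref{eq:C1} and \eqref{eq:C2}, which are homogeneous. All the $L^2$ norms involved are bounded in terms of $B$ and $\delta$, so the claim follows.
\end{proof}

\end{document}
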